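# On iteratively reweighted algorithms with an unrestricted number of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for the iterates of reweighted algorithms typically require strongly convex subproblems or a uniform bound on the number of inner iterations. We remove both requirements for a class of models that includes SCAD, MCP, CEL0, capped $\ell_1$, log-sum and unsmoothed $\ell_p$ regularization. The data term is a smooth, locally strongly convex function of $Ax$, with $A$ arbitrary, and the constraints are polyhedral. Each penalty is a power or has finitely many affine or negatively curved pieces. It acts on a polyhedral function or, if it has no affine piece, on a Euclidean norm.

The subproblems may be solved exactly, taking the nearest solution, or by any number of warm-started inexact variable metric steps. For definable data, we prove that bounded sequences of iterates satisfy a sufficient decrease inequality and have finite length. The limit is stationary if the penalties are differentiable away from zero. For piecewise quadratic models that are bounded below, boundedness is automatic and convergence is linear. Two examples show that the restrictions on the data term and on the Euclidean norms cannot be dropped.

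Keywords: iteratively reweighted algorithms, nonsmooth nonconvex problems, folded concave penalties, Kurdyka–Łojasiewicz property

## 1. Introduction

Sparse and edge preserving models in imaging and statistics often lead to the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+\sum_{j=1}^J\phi_j(\psi_j(x))+\chi(x).\tag{1}$$

Here $f_0$ is a smooth data term, $\psi_j$ and $\chi$ are convex, and the penalties $\phi_j$ are concave and nondecreasing. Reweighted methods [1–3] replace each $\phi_j$ by its tangent at $t_j^{(k)}=\psi_j(x^{(k)})$, whose slope $\omega_j^{(k)}$ is called a weight. The next iterate is an exact or approximate minimizer of the majorant

$$Q_k(u)=f_0(u)+\chi(u)+\sum_{j=1}^J\Big[\phi_j(t_j^{(k)})+\omega_j^{(k)}\big(\psi_j(u)-t_j^{(k)}\big)\Big].\tag{2}$$

The usual proof that the iterates converge [4] combines the Kurdyka–Łojasiewicz (KL) property with the sufficient decrease inequality

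$$f(x^{(k)})-f(x^{(k+1)})\ge a\,\|x^{(k+1)}-x^{(k)}\|^2 .\tag{3}$$

In the main applications there is no evident reason for (3) to hold. With more unknowns than data, $Q_k$ is not strongly convex. The penalties SCAD [5], MCP [6] and CEL0 [7] have affine pieces, so their concavity does not give (3) either.

Bonettini, Pezzi, Prato and Rebegoldi [8] obtain convergence of their algorithm IR-VMILA by stopping the inner solver after at most $I_{\max}$ steps. Their constant $a$ is of order $1/I_{\max}$. The guarantee therefore weakens as the subproblems are solved more accurately, and it does not reach the classical exact method. Their analysis also excludes $\phi_j(t)=t^p$ with $p<1$.

### 1.1. Contribution

We show that truncation is unnecessary for the models of assumption 1. These have a convex composite data term, polyhedral constraints, and polyhedral or Euclidean $\psi_j$, with affine penalty pieces allowed only for polyhedral $\psi_j$. The inner solver must satisfy three conditions. They hold for exact solves with the nearest minimizer and for IR-VMILA with arbitrary inner iteration counts.

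- For bounded iterates, (3) holds with a constant independent of the number of inner iterations (theorem 1).
- Bounded iterates have finite length and converge (theorem 2). Unbounded and infinite weights are allowed, so $\ell_p$ and $\mathrm{TV}^p$ need no smoothing.
- For least squares with SCAD, MCP, CEL0 or capped $\ell_1$, the iterates converge linearly for every matrix and every feasible starting point (theorem 3). Neither coercivity nor isolation of the stationary points is assumed.

Our structural assumptions are stronger than those of [8], although they cover all three of its test problems. Section 4 shows that some such restriction is needed: under the other hypotheses of [8], IR-VMILA can diverge once the bound $I_{\max}$ is removed.

### 1.2. Related work

For exact subproblem solves, convergence of the iterates is known with strongly convex majorants [3, 9] or finitely many stationary points [10]. The theory of the difference-of-convex algorithm assumes that one of the two components is strongly convex [11, 12]. After a lifting, this handles strongly concave penalties acting on all the coordinates, but not affine pieces. A recent study of quasinormed total variation [13] notes that, without strong convexity, its analysis does not show that the steps tend to zero.

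Truncated schemes use one proximal step per reweighting [14] or a bounded number of them [8, 15, 16]. Non-Lipschitz total variation is treated in [17] by adding a proximal term.

Our proofs borrow several ideas. The decomposition in lemma 1 goes back to Rockafellar [18], and discarding some of its terms is a device from proximity theorems in integer programming [19]. Working at a nearby, almost stationary point follows [20, 21]. The error bound argument in theorem 3 is that of Luo and Tseng [22]. The appendix uses curves of minimal slope, as in [23, 24], and the extra variable of [21].

### 1.3. Paper organization

Section 2 collects the tools and describes the inner iterations. Section 3 states the problem and the algorithm and contains the convergence analysis. Section 4 gives applications and counterexamples, and section 5 concludes. The appendix proves a bound on the displacement of the inner iterates.

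## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\iota_X$ for the indicator function of $X$, and $[F\le b]$ for a sublevel set. The limiting subdifferential is $\partial F$, and $x$ is stationary if $0\in\partial F(x)$. A function is polyhedral if its epigraph is a convex polyhedron. The letter $C$ denotes positive constants that may change from line to line and do not depend on the iteration counters.

Definability refers to a fixed o-minimal structure on the real field [25]. One such structure contains all semialgebraic functions, $\exp$, $\log$ and the real powers. A family of functions is definable if its epigraphs are the fibres of one definable set.

### 2.2. Polyhedral and definable objects

**Lemma 1.** *Let $T:\mathbb R^N\to\mathbb R^m$ be linear. There is a finite set $\mathcal E$ of unit vectors with the following property. Every $v\in\mathbb R^N$ is a sum of at most $N$ terms $\lambda_le_l$, with $\lambda_l>0$ and $e_l\in\mathcal E$, such that each nonzero entry of $Te_l$ has the sign of the corresponding entry of $Tv$. In particular,*

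$$\sum_l\lambda_l|(Te_l)_i|=|(Tv)_i|,\qquad i=1,\dots,m.\tag{4}$$

**Proof.** For each sign pattern, consider the cone defined by the corresponding conditions $(Te)_i\ge0$, $=0$ or $\le0$. There are finitely many such cones, and each is finitely generated. Let $\mathcal E$ collect their normalized generators and apply Carathéodory's theorem. □

**Lemma 2.**

*(i) [26] If $P$ is a polyhedron and $X=\{x\in P: Bx\le b\}\ne\emptyset$, then $\operatorname{dist}(x,X)\le C\|(Bx-b)_+\|$ on $P$.*

*(ii) [27] If the graph of a set valued map $S$ is a finite union of polyhedra, then for all sufficiently small $v$ and all $u\in S^{-1}(v)$ there is $\bar u\in S^{-1}(0)$ with $\|u-\bar u\|\le C\|v\|$.*

**Lemma 3.** [28, 29] *Let $F$ be proper, definable, and continuous on its closed domain. Let $U$ be bounded and $F^*\in\mathbb R$. There are $\nu>0$ and a continuous concave function $\xi$ on $[0,\nu)$, of class $C^1$ on $(0,\nu)$, with $\xi(0)=0$ and $\xi'>0$, such that*

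$$\xi'(F(u)-F^*)\operatorname{dist}(0,\partial F(u))\ge1\quad\text{if }u\in U\text{ and }F^*<F(u)<F^*+\nu .$$

### 2.3. Descent sequences for convex functions

**Definition 1.** Let $Q$ be proper, convex and lower semicontinuous, and let $\kappa_0\ge1$. Points $x_0,x_1,\dots\in\operatorname{dom}Q$ form a *$\kappa_0$-descent sequence* if the numbers $\varepsilon_i=Q(x_i)-Q(x_{i+1})$ satisfy

$$\|x_{i+1}-x_i\|^2\le\kappa_0\varepsilon_i,\qquad Q(u)\ge Q(x_i)-\kappa_0\big(\varepsilon_i+\|u-x_i\|^2\big)\quad\forall u.\tag{5}$$

By the subgradient inequality, the sufficient decrease and relative error conditions of [4] imply (5). The next lemma bounds how far such a sequence can travel, whatever its number of steps.

**Lemma 4.** *Fix $\kappa_0$ and a definable family of proper, convex, lower semicontinuous functions. There is $C$ such that every $\kappa_0$-descent sequence $x_0,\dots,x_I$ for a member $Q$ of the family satisfies*

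$$\|x_I-x_0\|\le C\Big(\|u-x_0\|+\sqrt{Q(x_0)-Q(x_I)}\Big)\qquad\forall u\in[Q\le Q(x_I)].$$

The proof is in the appendix.

**Remark 1.** If such a $Q$ has a minimizer, every infinite descent sequence converges to a minimizer. Indeed, lemma 4 makes the sequence bounded. A limit point $\bar x$ satisfies $Q(u)\ge Q(\bar x)-\kappa_0\|u-\bar x\|^2$ for all $u$, so it minimizes $Q$ by convexity. Applying lemma 4 to the tails, with $u=\bar x$, gives convergence.

We now recall the inner step of [8]. Let $Q=f_0+\ell$, where $\ell$ is proper, convex and lower semicontinuous, and $f_0$ is convex with $L$-Lipschitz gradient on $\operatorname{dom}\ell$. Fix $\beta,\delta\in(0,1)$, $\gamma\in[0,1]$, $\tau\ge0$, $\mu\ge1$ and $0<\alpha_{\min}\le\alpha_{\max}$. At $x\in\operatorname{dom}\ell$, choose $\alpha\in[\alpha_{\min},\alpha_{\max}]$ and a symmetric matrix $D$ with spectrum in $[1/\mu,\mu]$, and set

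$$h_\gamma(z)=\langle\nabla f_0(x),z-x\rangle+\frac{\gamma}{2\alpha}\langle z-x,D(z-x)\rangle+\ell(z)-\ell(x).$$

Compute any $\tilde y$ such that

$$(1+\tau/2)\,h_1(\tilde y)\le\min h_1.\tag{6}$$

The *linesearch step* returns $x^+=x+\lambda(\tilde y-x)$, where $\lambda$ is the largest of $1,\delta,\delta^2,\dots$ for which $Q(x^+)\le Q(x)+\beta\lambda h_\gamma(\tilde y)$.

**Lemma 5.** *There is $\kappa_0$, depending only on $L$ and the fixed parameters, such that linesearch steps generate $\kappa_0$-descent sequences. Moreover, with $\varepsilon=Q(x)-Q(x^+)$,*

$$\|\tilde y-x\|^2\le\kappa_0\varepsilon,\qquad Q(\tilde y)\le Q(x)+\kappa_0\varepsilon.\tag{7}$$

**Proof.** We have $h_\gamma(\tilde y)\le h_1(\tilde y)\le0$. By [8, lemma 5], $\|\tilde y-x\|^2\le c_0|h_1(\tilde y)|$ with $c_0=4\alpha_{\max}\mu(1+\tau)$. For $\lambda\in[0,1]$, the descent lemma and the convexity of $\ell$ give

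$$Q(x+\lambda(\tilde y-x))-Q(x)\le\lambda h_\gamma(\tilde y)+\tfrac L2\lambda^2\|\tilde y-x\|^2 .$$

Thus the linesearch test holds as soon as $Lc_0\lambda\le2(1-\beta)$, and hence $|h_1(\tilde y)|\le C\varepsilon$. This proves (7) and the first part of (5). The second part follows from

$$Q(u)-Q(x)+\frac{\mu}{2\alpha_{\min}}\|u-x\|^2\ge h_1(u)\ge(1+\tau/2)h_1(\tilde y).\qquad\square$$

## 3. Algorithm and convergence analysis

### 3.1. Problem formulation

**Definition 2.** A *penalty* is a continuous, concave, nondecreasing function $\phi$ on $[0,\infty)$, with $\phi(0)=0$, of one of the following kinds.

- It is a *power*: $\phi(t)=\eta t^p$ with $\eta>0$ and $0<p<1$.
- The half-line splits into finitely many closed intervals, called *pieces*, on each of which $\phi$ is $C^2$. Each piece is either *affine* ($\phi''\equiv0$) or *curved* ($\phi''<0$, endpoints included). Kinks between pieces are allowed.

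A power is regarded as having a single curved piece.

**Assumption 1.**

*(i) $\chi$ is proper and polyhedral.*

*(ii) $f_0(x)=g(Ax)+\langle c,x\rangle$, where $A$ is any matrix and $g$ is strongly convex on bounded convex subsets of $A(\operatorname{dom}\chi)$. The function $f_0$ is $C^1$ near $\operatorname{dom}\chi$, and its gradient is $L$-Lipschitz on $\operatorname{dom}\chi$.*

*(iii) Each $\phi_j$ is a penalty. Either $\psi_j:\mathbb R^n\to[0,\infty)$ is polyhedral, or $\psi_j(x)=\|K_jx-b_j\|$ and $\phi_j$ has no affine piece.*

*(iv) $f_0$ and the $\phi_j$ are definable.*

We call $j$ *polyhedral* if $\psi_j$ is polyhedral, and *Euclidean* otherwise.

### 3.2. The algorithm

The weight $\omega_j^{(k)}$ in (2) is the right derivative of $\phi_j$ at $t_j^{(k)}$. It is infinite only if $\phi_j$ is a power and $t_j^{(k)}=0$. With the convention $\infty\cdot0=0$, that term becomes the constraint $\psi_j(u)=0$. Thus $Q_k$ is proper, convex and lower semicontinuous, $Q_k\ge f$, and $Q_k(x^{(k)})=f(x^{(k)})$. All the $Q_k$ belong to one definable family.

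**Algorithm 1.** IR-VMILA [8] without a bound on the inner iterations.

Choose $x^{(0)}\in\operatorname{dom}\chi$. For $k=0,1,\dots$:

- STEP 1. Form $Q_k$.
- STEP 2. Choose any $I_k\in\{1,2,\dots\}\cup\{\infty\}$. The value $\infty$ is allowed when $Q_k$ has a minimizer.
- STEP 3. Apply $I_k$ linesearch steps to $Q_k$, starting from $x^{(k)}$. Let $\bar x^{(k)}$ be the last point, or the limit if $I_k=\infty$. Let $\tilde y^{(k)}$ be the point (6) computed in the first step.
- STEP 4. Set $x^{(k+1)}=\bar x^{(k)}$ if $f(\bar x^{(k)})\le f(\tilde y^{(k)})$, and $x^{(k+1)}=\tilde y^{(k)}$ otherwise.

The analysis uses only three properties of the iterates. Put $\Delta_k=f(x^{(k)})-f(x^{(k+1)})$.

**Definition 3.** Given $\kappa\ge1$, a sequence $\{x^{(k)}\}\subseteq\operatorname{dom}\chi$ is *$\kappa$-admissible* if, for every $k$:

- **(C1)** $Q_k(x^{(k+1)})\le f(x^{(k)})+\kappa\Delta_k$.
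- **(C2)** $Q_k(u)\ge f(x^{(k)})-\kappa\big(\Delta_k+\|u-x^{(k)}\|^2\big)$ for all $u$.
- **(C3)** $\|x^{(k+1)}-x^{(k)}\|\le\kappa\big(\|u-x^{(k)}\|+\sqrt{\Delta_k}\big)$ whenever $Q_k(u)\le Q_k(x^{(k+1)})$.

Condition (C2) asks for a fixed fraction of the progress of a proximal step. Taking $u=x^{(k)}$ shows that it implies $\Delta_k\ge0$. Condition (C3) forbids a long move when a much shorter one is equally good for the subproblem. Without some condition of this kind, a solver could alternate forever between equivalent minimizers.

**Lemma 6.** *Under assumption 1, each of the following rules generates a $\kappa$-admissible sequence, with $\kappa$ independent of the starting point and of the inner iteration counts.*

*(i) $x^{(k+1)}$ is the minimizer of $Q_k$ nearest to $x^{(k)}$, assuming that minimizers exist.*

*(ii) $x^{(k+1)}$ minimizes $Q_k+\sigma_k\|\cdot-x^{(k)}\|^2$, where $0<\sigma_k\le\bar\sigma$.*

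*(iii) $x^{(k+1)}$ is the last point, or the limit, of a $\kappa_0$-descent sequence for $Q_k$ that starts at $x^{(k)}$ and has at least one step.*

*(iv) Algorithm 1.*

*(v) $x^{(k+1)}$ has the least value of $Q_k$ among finitely many FISTA iterates $x_1,\dots,x_{I_k}$, started at $x_0=x^{(k)}$ with steplength $1/L$. Here $f_0$ is assumed convex with $L$-Lipschitz gradient on $\mathbb R^n$.*

**Proof.** Throughout, we use $Q_k(x^{(k+1)})\ge f(x^{(k)})-\Delta_k$. Cases (i) and (ii) follow by comparing $x^{(k+1)}$ with $u$ in the minimization.

In (iii), $\Delta_k\ge\sum_i\varepsilon_i$. Condition (C1) is clear, (C2) is (5) for $i=0$, and (C3) is lemma 4, followed by a passage to the limit if needed.

In (iv), $\Delta_k\ge\sum_i\varepsilon_i$ still holds, and lemma 5 gives (C2). If $x^{(k+1)}=\bar x^{(k)}$, we are in case (iii). Otherwise (C1) and (C3) follow from (7).

In (v), let $\vartheta_1=1$, $\vartheta_{i+1}^2-\vartheta_{i+1}=\vartheta_i^2$ be the FISTA parameters, and put $z_i=x_{i-1}+\vartheta_i(x_i-x_{i-1})$. The energy estimate in [30, section 4], whose proof does not use optimality of the comparison point $u$, reads

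$$\tfrac2L\vartheta_i^2\big(Q_k(x_i)-Q_k(u)\big)+\|z_i-u\|^2\le\|x_0-u\|^2 .$$

For $i=1$ it gives (C1) and (C2). If $Q_k(u)\le\min_iQ_k(x_i)$, all the $z_i$ lie within $\|x_0-u\|$ of $u$. So do the $x_i$, which are convex combinations of them. This gives (C3). □

### 3.3. Convergence analysis

In this section assumption 1 holds, $\{x^{(k)}\}$ is $\kappa$-admissible, and we also require the following.

**Assumption 2.** *At least one of these conditions holds.*

*(a) The sequence $\{x^{(k)}\}$ is bounded, as is the case when $f$ is coercive.*

*(b) $g$ is a strongly convex quadratic, each $\phi_j$ is piecewise quadratic, and $f$ is bounded below.*

In both cases $f(x^{(k)})$ decreases to a finite limit $f^*$, and $\Delta_k\to0$. In case (b) the last piece of each penalty is affine, so there are no powers and no Euclidean indices.

We start with a dichotomy for a single penalty.

**Lemma 7.** *Let $\phi$ be a penalty and $t,t^+\in[0,R]$. Suppose that the right derivative $\omega$ of $\phi$ at $t$ is finite, and put $G=\phi(t)+\omega(t^+-t)-\phi(t^+)$. Then either $|t^+-t|\le C\sqrt G$, or $\phi$ has an affine piece whose slope $s$ satisfies*

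$$|\omega-s|\le\sqrt G,\qquad(\omega-s)(t^+-t)\ge0.\tag{8}$$

*The constant depends only on $\phi$ and $R$, and only on $\phi$ if $\phi$ is piecewise quadratic.*

**Proof.** Assume $t^+\neq t$. The number $G$ is the integral of $|\omega-\phi'|$ over the segment between $t$ and $t^+$, and the integrand is nondecreasing as one moves away from $t$. If $\phi$ has $N$ pieces, one of them meets the segment in an interval of length $\Lambda\ge|t^+-t|/N$.

If this piece is curved, then $\phi''\le-\sigma<0$ on it within $[0,R]$, so $G\ge\sigma\Lambda^2/2$. If it is affine with slope $s$, concavity gives the sign condition in (8), and $|\omega-s|\Lambda\le G$. Hence $\Lambda\le\sqrt G$ or $|\omega-s|\le\sqrt G$. □

The next result is the core of the paper. We split a step into elementary moves. Some are controlled by curvature. Each of the others either fails to decrease the majorant or decreases it at a rate bounded away from zero.

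**Theorem 1.** *Suppose assumptions 1 and 2 hold and $\{x^{(k)}\}$ is $\kappa$-admissible. There are $a,\bar\Delta>0$ such that (3) holds whenever $\Delta_k\le\bar\Delta$. They depend only on the problem, on $\kappa$ and, in case (a), on a bound for the iterates. In case (a), $a$ can be chosen so that (3) holds for every $k$.*

**Proof.** We drop the index $k$ and write $x=x^{(k)}$, $x^+=x^{(k+1)}$, $d=x^+-x$ and $t_j^+=\psi_j(x^+)$. We take $\bar\Delta\le1$.

*Step 1: the penalties.* By (C1), $Q(x^+)-f(x^+)\le(1+\kappa)\Delta$. If $\omega_j=\infty$, then $t_j^+=t_j=0$. For the other indices, the quantities $G$ of lemma 7 are nonnegative and sum to $Q(x^+)-f(x^+)$. We can therefore classify each index as *short*, with

$$|t_j^+-t_j|\le C\sqrt\Delta,\tag{9}$$

or as *flat*, in which case some affine piece of $\phi_j$ has a slope $s_j$ with

$$|\omega_j-s_j|\le C\sqrt\Delta,\qquad(\omega_j-s_j)(t_j^+-t_j)\ge0.\tag{10}$$

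Euclidean indices and indices with infinite weight are short.

*Step 2: the non-polyhedral terms.* Let $M$ be the matrix obtained by stacking $A$ and the $K_j$ of the Euclidean indices. We claim that

$$\|Md\|^2\le C\big(\Delta/\lambda+\lambda\|d\|^2\big)\qquad\forall\lambda\in(0,1].\tag{11}$$

By convexity and (C2),

$$Q(x)-Q(x+d/2)\le\frac{Q(x)-Q(x+\lambda d/2)}{\lambda}\le\kappa\big(\Delta/\lambda+\lambda\|d\|^2\big).$$

Together with (C1), this bounds the midpoint defect $\frac12Q(x)+\frac12Q(x^+)-Q(x+d/2)$ by the right side of (11). Every summand of $Q$ is convex, so the same bound holds for the defect of each summand. For $f_0$, strong convexity of $g$ then controls $\|Ad\|^2$.

Let $j$ be Euclidean, so that we are in case (a). Put $v=K_jx-b_j$ and $v^+=K_jx^+-b_j$. If $\omega_j=\infty$, both vanish. Otherwise $\omega_j$ is bounded away from zero, since $\phi_j$ is strictly concave and nondecreasing and $t_j$ is bounded. The defect bound thus controls $\|v\|+\|v^+\|-\|v+v^+\|$. The parallelogram identity gives

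$$\|K_jd\|^2=(\|v\|-\|v^+\|)^2+(\|v\|+\|v^+\|)^2-\|v+v^+\|^2 .$$

Since $v$ and $v^+$ are bounded, this and (9) prove (11).

*Step 3: decomposition of the step.* Write $\chi+\langle c,\cdot\rangle=\psi_0+\iota_{\operatorname{dom}\chi}$, with $\psi_0$ finite and polyhedral. Let $\mathcal P$ consist of $0$ and the polyhedral indices, and consider the polyhedron

$$P=\{(u,\theta):u\in\operatorname{dom}\chi,\ \theta_j\ge\psi_j(u)\ \ \forall j\in\mathcal P\}=\{y:By\le b\}.$$

It contains $y=(x,(\psi_j(x))_{j\in\mathcal P})$ and the analogous point $y^+$. Apply lemma 1 to the fixed map $T(u,\theta)=(Mu,\theta,B(u,\theta))$ to get

$$y^+-y=\sum_l\lambda_le_l,\qquad e_l=(d_l,\theta_l)\in\mathcal E .$$

By the sign property,

$$y+\sum_l\lambda_l'e_l\in P\qquad\text{whenever }0\le\lambda'_l\le\lambda_l,\tag{12}$$

because each row of $B$ takes at this point a value between its values at $y$ and $y^+$.

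Call $l$ *visible* if $Md_l\ne0$ or $\theta_{l,j}\ne0$ for some short polyhedral $j$. Call it *hidden* otherwise. As $\mathcal E$ is finite, the nonzero entries of the $Te_l$ are bounded away from zero. Hence (4) and (9) yield

$$\lambda_l\le C\big(\|Md\|+\sqrt\Delta\big)\qquad\text{for visible }l.\tag{13}$$

*Step 4: the hidden terms.* For hidden $l$, define

$$\pi_l=\theta_{l,0}+\sum_{j\text{ flat}}\omega_j\theta_{l,j},\qquad\bar\pi_l=\theta_{l,0}+\sum_{j\text{ flat}}s_j\theta_{l,j}.$$

A nonzero $\theta_{l,j}$ has the sign of $t_j^+-t_j$. Therefore (10) gives

$$\bar\pi_l\le\pi_l\le\bar\pi_l+C\sqrt\Delta.\tag{14}$$

The numbers $\bar\pi_l$ range over a finite set determined by $\mathcal E$ and the slopes of the affine pieces. Choose $\pi_*>0$ so that all negative elements of this set are at most $-2\pi_*$. If $\bar\Delta$ is small enough, (14) shows that $\pi_l<0$ implies $\pi_l\le-\pi_*$.

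Suppose $\pi_l<0$ and $0\le\lambda\le\lambda_l$. Using (12), $Md_l=0$ and the nonnegativity of the weights, we obtain $Q(x+\lambda d_l)\le Q(x)-\pi_*\lambda$. By (C2), $\pi_*\lambda\le\kappa(\Delta+\lambda^2)$. For $\lambda=\min\{\lambda_l,\pi_*/(2\kappa)\}$, this gives $\lambda\le2\kappa\Delta/\pi_*$. If $\bar\Delta<\pi_*^2/(4\kappa^2)$, the minimum must equal $\lambda_l$. Thus

$$\lambda_l\le C\Delta\qquad\text{for hidden }l\text{ with }\pi_l<0.\tag{15}$$

*Step 5: a shorter step that is equally good.* Let $H$ be the set of hidden $l$ with $\pi_l\ge0$, and put $u=x^+-\sum_{l\in H}\lambda_ld_l$. By (12), $y^+-\sum_{l\in H}\lambda_le_l\in P$. Also $Mu=Mx^+$. Consequently

$$Q(u)\le Q(x^+)-\sum_{l\in H}\lambda_l\pi_l\le Q(x^+).$$

On the other hand, $u-x=\sum_{l\notin H}\lambda_ld_l$. By (C3), (13) and (15),

$$\|d\|\le C\big(\|Md\|+\sqrt\Delta\big).$$

Squaring and inserting (11), with $\lambda$ small and fixed, gives $\|d\|^2\le C\Delta$.

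In case (b), no constant above uses a bound on the iterates. In case (a), $\|d\|$ is bounded, so decreasing $a$ also covers the steps with $\Delta>\bar\Delta$. □

Because of kinks and unbounded weights, we apply the KL inequality to finitely many auxiliary functions in place of $f$. For a penalty that is not a power, a *branch* is its restriction to one piece, extended to $[0,\infty)$ by the tangent lines at the endpoints. A power is its own branch. For a set $Z$ of indices whose penalties are powers, let

$$X_Z=\{u\in\operatorname{dom}\chi:\psi_j(u)=0\ \ \forall j\in Z\}.$$

This is a polyhedron. If it is nonempty, lemma 2(i) gives

$$\operatorname{dist}(x,X_Z)\le C\sum_{j\in Z}\psi_j(x)\qquad\forall x\in\operatorname{dom}\chi.\tag{16}$$

Let $\mathcal F$ be the finite set of functions

$$f_0+\chi+\iota_{X_Z}+\sum_{j\notin Z}\tilde\phi_j\circ\psi_j,$$

where $X_Z\neq\emptyset$ and $\tilde\phi_j$ is a branch of $\phi_j$. Lemma 3 applies to each of them.

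**Lemma 8.** *For all large $k$ there are $F_k\in\mathcal F$ and $u^{(k)}$ such that*

$$\|u^{(k)}-x^{(k)}\|^2+\operatorname{dist}(0,\partial F_k(u^{(k)}))^2+|F_k(u^{(k)})-f(x^{(k)})|\le C\Delta_k.\tag{17}$$

*In case (b), $C$ depends only on the problem and on $\kappa$.*

**Proof.** Consider case (a). By compactness, it suffices to treat the iterates in some neighbourhood of an arbitrary limit point $\bar x$. Let $Z$ be the set of indices for which $\phi_j$ is a power, with exponent $p_j$, and $\psi_j(\bar x)=0$. Choose a closed ball $U$ centred at $\bar x$ on which $\psi_j>0$ for all the other powers.

Let $x=x^{(k)}\in U$. Its projection $x'$ onto $X_Z$ lies in $U$, since $\bar x\in X_Z$. Put $E=\sum_{j\in Z}\phi_j(\psi_j(x))$, and let $\tilde Q_k$ be $Q_k$ without the terms indexed by $Z$. Then $\tilde Q_k(x)=f(x)-E$, and $\tilde Q_k$ is Lipschitz on $U\cap\operatorname{dom}\chi$, uniformly in $k$.

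On $X_Z$, the term of $Q_k$ with index $j\in Z$ equals $(1-p_j)\phi_j(\psi_j(x))$. Hence $Q_k\le\tilde Q_k+(1-p)E$ there, where $p\in(0,1)$ is a lower bound for the $p_j$. Using (C2) at $x'$ gives

$$pE\le\kappa\Delta_k+C\|x'-x\|.$$

By (16), $\|x'-x\|=o(E)$ as $x\to\bar x$. So, for $x$ in a sufficiently small concentric ball,

$$E+\|x'-x\|\le C\Delta_k.\tag{18}$$

Define $F_k$ using $Z$ and the branches that coincide with $\phi_j$ immediately to the right of $\psi_j(x)$. Concavity and Taylor's formula give

$$\tilde Q_k(u)-C\|u-x\|^2\le F_k(u)\le\tilde Q_k(u)\qquad\forall u\in U\cap X_Z .$$

With (C2) and (18), this yields a constant $K>0$ such that

$$F_k(u)\ge f(x)-K\big(\Delta_k+\|u-x\|^2\big)\quad\forall u\in U,\qquad F_k(x')\le f(x)+K\Delta_k.\tag{19}$$

Let $u^{(k)}$ minimize $F_k+2K\|\cdot-x\|^2$ over $U$. Comparing with $x'$ and using (18) and (19) bounds the first and third terms of (17). For large $k$, the point $u^{(k)}$ is therefore interior to $U$. Then $4K(x-u^{(k)})\in\partial F_k(u^{(k)})$, which bounds the second term.

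In case (b), take $Z=\emptyset$, $x'=x$ and $U=\mathbb R^n$. The $\psi_j$ and the derivatives of the branches are globally Lipschitz, so (19) holds globally. It also ensures that $u^{(k)}$ exists. □

We can now prove the main convergence result.

**Theorem 2.** *Suppose assumptions 1 and 2 hold and $\{x^{(k)}\}$ is $\kappa$-admissible. Then*

$$\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|<\infty .$$

*The limit $x^*$ minimizes $f_0+\sum_j\omega_j^*\psi_j+\chi$, where each $\omega^*_j$ is a one-sided derivative of $\phi_j$ at $\psi_j(x^*)$. If every $\phi_j$ is differentiable on $(0,\infty)$, then $x^*$ is stationary for $f$.*

**Proof.** Put $r_k=f(x^{(k)})-f^*$. If $r_k=0$ for some $k$, theorem 1 shows that the sequence is eventually constant. To prove finite length we may thus assume $r_k>0$.

In case (a), summing the functions given by lemma 3 produces one $\xi$ that works for all of $\mathcal F$, at the level $f^*$, on a bounded set containing the $u^{(k)}$. Let $C_0$ be the constant in (17), and let $k$ be large. Either $r_k\le2C_0\Delta_k$, or $F_k(u^{(k)})-f^*\ge r_k/2$. In the latter case, lemma 3 and the concavity of $\xi$ give $\xi'(r_k/2)\sqrt{C_0\Delta_k}\ge1$. In both cases,

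$$\zeta'(r_k)\sqrt{\Delta_k}\ge1,\tag{20}$$

where $\zeta(r)=2\sqrt{C_0}\,\xi(r/2)+2\sqrt{2C_0r}$.

In case (b), each $F\in\mathcal F$ is piecewise linear-quadratic. Moreover, $F+\rho\|\cdot\|^2$ is convex for some $\rho$, because the branches are nondecreasing with Lipschitz derivative and the $\psi_j$ are convex and Lipschitz. The graph of $\partial F$ is therefore a finite union of polyhedra [31, proposition 12.30]. For $v\in\partial F(u)$ and $0\in\partial F(\bar u)$, the two subgradient inequalities give

$$|F(u)-F(\bar u)|\le\|v\|\|u-\bar u\|+\rho\|u-\bar u\|^2.\tag{21}$$

Taking $v=0$ and subdividing segments shows that $F$ is constant on each convex set of stationary points. Thus the members of $\mathcal F$ have finitely many stationary values. By lemma 2(ii), (17) and (21), $f(x^{(k)})$ is within $C\Delta_k$ of one of these values. For large $k$ that value must be $f^*$, so

$$r_k\le C\Delta_k.\tag{22}$$

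Hence (20) holds again, with $\zeta(r)=2\sqrt{Cr}$.

In either case, (20) and the concavity of $\zeta$ give

$$\sqrt{\Delta_k}\le\zeta'(r_k)\Delta_k\le\zeta(r_k)-\zeta(r_{k+1})$$

for large $k$. So $\sum_k\sqrt{\Delta_k}<\infty$, and theorem 1 gives finite length.

Now let $Z$ be the set of powers with $\psi_j(x^*)=0$, and put $\omega_j^*=\infty$ for $j\in Z$. Along a subsequence, the other weights converge to one-sided derivatives $\omega_j^*$. The functions $\tilde Q_k$, defined as in lemma 8, then converge pointwise to a convex function $\tilde Q_*$ with $\tilde Q_*(x^*)=f(x^*)$. On $X_Z$ the omitted terms tend to zero, so (C2) gives

$$\tilde Q_*(u)\ge\tilde Q_*(x^*)-\kappa\|u-x^*\|^2\qquad\forall u\in X_Z.$$

By convexity, $x^*$ minimizes $\tilde Q_*$ over $X_Z$. This is the second assertion.

Finally, suppose the penalties are differentiable on $(0,\infty)$. For $x\in\operatorname{dom}\chi$ near $x^*$, (16) and the local Lipschitz continuity of $\tilde Q_*$ give

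$$f(x)\ge f(x^*)+\sum_{j\in Z}\big[\phi_j(\psi_j(x))-C\psi_j(x)\big]-o(\|x-x^*\|).$$

The brackets are nonnegative near $x^*$, so $0\in\partial f(x^*)$. □

**Theorem 3.** *Suppose assumptions 1 and 2(b) hold. There is $\varrho\in(0,1)$, depending only on the problem and on $\kappa$, such that every $\kappa$-admissible sequence satisfies*

$$f(x^{(k)})-f(x^*)=O(\varrho^{2k}),\qquad\|x^{(k)}-x^*\|=O(\varrho^k).$$

**Proof.** The constant in (22) depends only on the problem and on $\kappa$, and we may take it larger than $1$. Thus $r_{k+1}\le\varrho^2r_k$ for large $k$, with $\varrho^2=1-1/C$. By theorem 1, $\|x^{(k)}-x^*\|\le\sum_{i\ge k}\sqrt{r_i/a}$ for large $k$. □

## 4. Applications and counterexamples

### 4.1. Models covered by the analysis

Consider

$$f(x)=\tfrac12\|Ax-y\|^2+\sum_j\phi_j(|\langle k_j,x\rangle|)+\iota_X(x),$$

where $X$ is a nonempty polyhedron and each $\phi_j$ is a SCAD, MCP, CEL0 or capped $\ell_1$ penalty. Assumptions 1 and 2(b) hold for all $A$, $y$ and $k_j$. Each subproblem is equivalent to a quadratic program that is bounded below, so it has a minimizer. All the rules of lemma 6 therefore converge linearly. This includes the local linear approximation algorithm of [2], with ties broken by proximity.

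Theorem 2 also covers bounded sequences for log-sum and $\ell_p$ penalties, applied to coordinates or to isotropic or anisotropic discrete gradients. The data term may be logistic. It may also be a Poisson likelihood on the nonnegative orthant, with nonnegative $A$ and positive background.

In particular, the CEL0 and logarithmic total variation problems of [8] are covered. So is its bimodal problem. The smoothed total variation is included in $g$, and on $[0,1]$ the term $t(1-t)=(2t-t^2)-t$ is an MCP penalty plus a linear function.

### 4.2. Euclidean norms with an affine piece

Both counterexamples use $x=(z_1,z_2,s)$, $\chi=\iota_{[0,1]^3}$, the identity metric, $\gamma=1$, and the MCP penalty

$$m_\rho(t)=\tfrac\rho2\big(1-(1-t)_+^2\big).$$

They are semialgebraic, have convex subproblems, and satisfy the hypotheses of [8] apart from the bound on $I_k$.

**Proposition 1.** *For every $\tau>0$, algorithm 1 can diverge on a coercive problem that satisfies assumption 1 except that the penalties of the Euclidean terms have an affine piece.*

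**Proof.** Choose $\rho>0$ with $(1+\tau/2)(1-2\rho)\ge1$, and take $\alpha=1/\rho$. Let $f_0=\frac\rho2\sum_j(z_j-1)^2$, and use the regularizer

$$m_\rho(|z_1|)+m_\rho(|z_2|)+\Theta(x),\qquad\Theta(x)=\|(z_1,s)\|+\|(z_2,1-s)\| .$$

The two norms carry any differentiable semialgebraic penalty equal to $t$ on $[0,2]$, such as a scaled SCAD. On the cube,

$$f=\rho+\Theta,\qquad Q_k=f+\tfrac\rho2\|z-z^{(k)}\|^2,\qquad\Theta\ge\sqrt{1+(z_1+z_2)^2}\ge1 .$$

At the first inner step, $h_1(y)=\Theta(y)-\Theta(x^{(k)})+\frac\rho2\|y-x^{(k)}\|^2$. So (6) holds whenever

$$h_1(\tilde y)\le-(1-2\rho)\big(\Theta(x^{(k)})-1\big),\tag{23}$$

and the unit step is accepted because $\alpha=1/L$.

Suppose $x^{(k)}=(r,0,0)$ with $0<r\le1$. Take $\tilde y^{(k)}=(\rho r,0,0)$, which satisfies (23), and $I_k=\infty$. The lower bound on $\Theta$ and its equality case show that $Q_k$ has the unique minimizer $(t,0,1)$, where $t\in(0,r)$ minimizes $\sqrt{1+t^2}+\frac\rho2(t-r)^2$. Comparison with $z=0$ gives $\Theta(t,0,1)\le1+\rho r^2/2\le\Theta(\tilde y^{(k)})$. By remark 1 and STEP 4, $x^{(k+1)}=(t,0,1)$.

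Next take $I_{k+1}=1$ and $\tilde y^{(k+1)}=(0,r',1)$. With $e=\sqrt{1+t^2}-1\ge t^2/3$, we have

$$h_1(\tilde y^{(k+1)})=-e+r'+\tfrac\rho2(t^2+r'^2).$$

This satisfies (23) for small $r'>0$, so $x^{(k+2)}=(0,r',1)$. The symmetry $(z_1,z_2,s)\mapsto(z_2,z_1,1-s)$ returns us to the initial situation. Thus $s^{(k)}$ takes both values $0$ and $1$ infinitely often. □

### 4.3. A general convex data term

**Proposition 2.** *There is a coercive problem with two scalar MCP penalties and a polynomial $f_0$, convex on $\operatorname{dom}\chi$, on which algorithm 1 can diverge with exact proximal steps, a constant steplength and all $I_k$ finite.*

**Proof.** Put $(b_1,b_2)=(\frac1{12},\frac14)$, $(\rho_1,\rho_2)=(1,16)$, $a_1(s)=1+s^2$ and $a_2(s)=1+(1-s)^2$. Use the penalties $m_{\rho_j}(|z_j|)$ and

$$f_0(x)=\tfrac12\sum_{j=1}^2\big[b_jz_j^2a_j(s)+\rho_j(z_j-1)^2\big].$$

On the cube, the Hessian of the $j$th summand in $(z_j,s)$ has nonnegative diagonal and determinant at least $b_jz_j^2(\rho_j-4b_j)\ge0$. So $f_0$ is convex there, and $L\le17$. Take $\alpha=1/64$ and $\tau=0$, so that unit steps are accepted. Start from any point with $z_1z_2>0$.

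Write the inner iterates as $z_{j,i}=(1-e_{j,i})z_j^{(k)}$ and $s_i$, with $e_{j,0}=0$. The gradient steps read

$$e_{j,i+1}=(1-\alpha\rho_j)e_{j,i}+\alpha b_ja_j(s_i)(1-e_{j,i}),$$

$$s_{i+1}=s_i-\alpha\big[b_1z_{1,i}^2s_i-b_2z_{2,i}^2(1-s_i)\big].$$

By induction, $s_i\in[0,1]$ and $0\le e_{j,i}\le2b_j/\rho_j\le1/6$, so the projection is inactive. Also $e_{j,i+1}\ge\frac34e_{j,i}+\frac56\alpha b_j$ and $e_{j,1}\le2\alpha b_j$, which imply $e_{j,i}\ge e_{j,1}$ for $i\ge1$. Since $f=Q_k-\sum_j\frac{\rho_j}2(z_j-z_j^{(k)})^2$, STEP 4 always keeps the last inner iterate.

The recursion gives

$$e_{1,1}\le\frac\alpha6<\frac\alpha4\le e_{2,1},\qquad e_{1,64}\ge\frac5{72}\big(1-(1-\alpha)^{64}\big)\ge\frac1{24}>\frac1{32}\ge e_{2,64}.$$

Repeating $I_k=1$ therefore makes $z_2/z_1$ arbitrarily small, and repeating $I_k=64$ makes it arbitrarily large.

Within one inner loop this ratio changes by a factor at most $6/5$. Meanwhile $s_i$ moves towards $b_2z_{2,i}^2/(b_1z_{1,i}^2+b_2z_{2,i}^2)$ by a fraction that is bounded below during that loop. So a sufficiently long loop gives $s<1/4$ when the ratio is small, and $s>3/4$ when it is large. Alternating these two procedures produces a divergent sequence. □

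## 5. Conclusions

For the models of assumption 1, the polyhedral structure supplies the sufficient decrease that is usually obtained from strong convexity or truncation. Bounded iterates converge however accurately the subproblems are solved, provided that the solver satisfies (C1)–(C3). The inner stopping rule of IR-VMILA can then be chosen on grounds of cost and reconstruction quality alone.

We have not settled penalties whose curvature vanishes at a point of a non-affine piece, such as $\arctan$. Nor have we settled Euclidean terms whose only affine piece is constant, such as group MCP, since proposition 1 uses a piece of positive slope.

## Appendix

We prove lemma 4. Enlarge the family by translations, so that we may assume $u=0$. Set $q_i=Q(x_i)$ and define $F(x,\sigma)=Q(x)+\sigma^2$ on $\mathbb R^{n+1}$. Then $F(0)\le q_I$. For $R>0$ and $t>F(0)$, let

$$m_R(t)=\inf\{\|p\|:p\in\partial F(y),\ \|y\|\le R,\ F(y)=t\},$$

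with $\inf\emptyset=\infty$. By convexity, $m_R(t)\ge(t-F(0))/R>0$.

*Step 1.* There is $C_1\ge\sqrt{\kappa_0}$ such that

$$\sqrt{\varepsilon_i}\le C_1\int_{q_{i+1}}^{q_i}\frac{dt}{m_R(t)}\qquad\text{if }\|x_{i+1}\|+C_1\sqrt{\varepsilon_i}\le R.\tag{24}$$

Indeed, (5) gives $Q(v)\ge q_{i+1}-K(\varepsilon_i+\|v-x_{i+1}\|^2)$ for all $v$, with $K=3\kappa_0^2$. The minimizer $v$ of $Q+2K\|\cdot-x_{i+1}\|^2$ therefore satisfies

$$\|v-x_{i+1}\|^2\le\varepsilon_i,\qquad q_{i+1}-2K\varepsilon_i\le Q(v)\le q_{i+1},\qquad\operatorname{dist}(0,\partial Q(v))\le4K\sqrt{\varepsilon_i}.$$

For $t\in(q_{i+1},q_i)$, the point $y=(v,\sqrt{t-Q(v)})$ has $F(y)=t$. For a suitable $C_1$, its norm is at most $\|x_{i+1}\|+C_1\sqrt{\varepsilon_i}$, and $\operatorname{dist}(0,\partial F(y))\le C_1\sqrt{\varepsilon_i}$. Thus $m_R(t)\le C_1\sqrt{\varepsilon_i}$ on an interval of length $\varepsilon_i$, which proves (24).

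*Step 2.* For $F(0)\le a<b$, put

$$e=\sup\{\operatorname{dist}(y,[F\le a]):\|y\|\le R,\ F(y)\le b\}.$$

We claim that, with $C_2$ depending only on the family,

$$\int_a^b\frac{dt}{m_R(t)}\le C_2\sqrt{Re}.\tag{25}$$

Where $m_R(t)$ is finite, definable choice provides $y(t)$ and $p(t)$ as in its definition, with $\|p(t)\|\le2m_R(t)$. The choice is definable jointly in $t$, $R$ and the parameters of the family. At points of differentiability, the inequality $t'-t\ge\langle p(t),y(t')-y(t)\rangle$ gives $\langle p(t),y'(t)\rangle=1$.

By the monotonicity and uniform finiteness theorems [25], the domain of $y$ in $(a,b)$ consists, up to finitely many points, of a uniformly bounded number of intervals with the following property. On each, $y$ is $C^1$, and all coordinates of $y$ and of its unit tangent $w$ are monotone. The corresponding arc has length $\Lambda\le2(n+1)R$, and $w$ has total variation at most $2(n+1)$.

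Parametrize this arc by arclength $s$ and put $\hat p=p/\|p\|$. Its contribution to the integral in (25) is at most $2\int_0^\Lambda\langle\hat p,w\rangle\,ds$. Every point of the arc is within $e$ of $[F\le a]$. So, for $h>0$ and $s+h<\Lambda$, the subgradient inequality gives $\langle\hat p(s),y(s+h)-y(s)\rangle\le e$. Hence

$$\langle\hat p(s),w(s)\rangle\le e/h+\operatorname{Var}(w;[s,s+h]).$$

Integrating, and using $\langle\hat p,w\rangle\le1$ on the remaining part of the arc, we get

$$\int_0^\Lambda\langle\hat p,w\rangle\,ds\le\Lambda e/h+(2n+3)h .$$

Taking $h=\sqrt{Re}$, or letting $h\downarrow0$ if $e=0$, proves (25).

*Step 3.* Let $R_0=\|x_0\|+C_1\sqrt{q_0-q_I}$, which we may assume positive, and put $R_l=4^lR_0$. Suppose that some iterate has norm greater than $R_N$. For $0\le l\le N$, let $i_l$ be the first index with $\|x_{i_l}\|>R_l$. Each step has length at most $R_0$, so $\|x_{i_l}\|\le2R_l$. Hence $\|x_{i_l}-x_{i_{l-1}}\|\ge R_l/2$ for $l\ge1$.

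Apply (5), (24) and (25) between $i_{l-1}$ and $i_l$, with $R=3R_l$, $a=q_{i_l}$ and $b=q_{i_{l-1}}$. This gives

$$R_l/2\le\sqrt{\kappa_0}\,C_1C_2\sqrt{3R_le}.$$

So there are a uniform constant $\eta>0$ and points $y_1,\dots,y_N$ in the closed unit ball such that

$$F(3R_ly_l)\le q_{i_{l-1}},\qquad\operatorname{dist}\big(3R_ly_l,[F\le q_{i_l}]\big)\ge3\eta R_l .$$

If $l'>l$, the convex set $[F\le q_{i_l}]$ contains $0$ and $3R_{l'}y_{l'}$, and therefore also $3R_ly_{l'}$. It follows that $\|y_l-y_{l'}\|\ge\eta$. A volume comparison gives $N\le(1+2/\eta)^{n+1}$. Thus all iterates have norm at most $CR_0$, which proves the lemma. □

## References

[1] Candès E J, Wakin M B and Boyd S P 2008 Enhancing sparsity by reweighted $\ell_1$ minimization *J. Fourier Anal. Appl.* **14** 877–905

[2] Zou H and Li R 2008 One-step sparse estimates in nonconcave penalized likelihood models *Ann. Stat.* **36** 1509–33

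[3] Ochs P, Dosovitskiy A, Brox T and Pock T 2015 On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision *SIAM J. Imaging Sci.* **8** 331–72

[4] Attouch H, Bolte J and Svaiter B F 2013 Convergence of descent methods for semi-algebraic and tame problems *Math. Program.* **137** 91–129

[5] Fan J and Li R 2001 Variable selection via nonconcave penalized likelihood and its oracle properties *J. Am. Stat. Assoc.* **96** 1348–60

[6] Zhang C-H 2010 Nearly unbiased variable selection under minimax concave penalty *Ann. Stat.* **38** 894–942

[7] Soubies E, Blanc-Féraud L and Aubert G 2015 A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem *SIAM J. Imaging Sci.* **8** 1607–39

[8] Bonettini S, Pezzi D, Prato M and Rebegoldi S 2023 On an iteratively reweighted linesearch based algorithm for nonconvex composite optimization *Inverse Problems* **39** 064001

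[9] Bolte J and Pauwels E 2016 Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs *Math. Oper. Res.* **41** 442–65

[10] Schifano E D, Strawderman R L and Wells M T 2010 Majorization-minimization algorithms for nonsmoothly penalized objective functions *Electron. J. Stat.* **4** 1258–99

[11] Le Thi H A, Huynh V N and Pham Dinh T 2018 Convergence analysis of difference-of-convex algorithm with subanalytic data *J. Optim. Theory Appl.* **179** 103–26

[12] Niu Y-S 2022 On the convergence analysis of DCA (arXiv:2211.10942)

[13] Merino P, Riera D and Villacís D 2026 DC optimization for quasinormed total variation image reconstruction (arXiv:2611.36587)

[14] Yu P and Pong T K 2019 Iteratively reweighted $\ell_1$ algorithms with extrapolation *Comput. Optim. Appl.* **73** 353–86

[15] Repetti A and Wiaux Y 2021 Variable metric forward-backward algorithm for composite minimization problems *SIAM J. Optim.* **31** 1215–41

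[16] Lauga G 2026 A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation (arXiv:2601.21467)

[17] Zeng C, Jia R and Wu C 2019 An iterative support shrinking algorithm for non-Lipschitz optimization in image restoration *J. Math. Imaging Vis.* **61** 122–39

[18] Rockafellar R T 1969 The elementary vectors of a subspace of $R^N$ *Combinatorial Mathematics and its Applications* (Chapel Hill, NC: University of North Carolina Press) pp 104–27

[19] Cook W, Gerards A M H, Schrijver A and Tardos É 1986 Sensitivity theorems in integer linear programming *Math. Program.* **34** 251–64

[20] Drusvyatskiy D, Ioffe A D and Lewis A S 2021 Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria *Math. Program.* **185** 357–83

[21] Bonettini S, Prato M and Rebegoldi S 2021 New convergence results for the inexact variable metric forward–backward method *Appl. Math. Comput.* **392** 125719

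[22] Luo Z-Q and Tseng P 1992 Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem *SIAM J. Optim.* **2** 43–54

[23] Bolte J, Daniilidis A, Ley O and Mazet L 2010 Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity *Trans. Am. Math. Soc.* **362** 3319–63

[24] Daniilidis A and Drusvyatskiy D 2017 Sweeping by a tame process *Ann. Inst. Fourier* **67** 2201–23

[25] van den Dries L and Miller C 1996 Geometric categories and o-minimal structures *Duke Math. J.* **84** 497–540

[26] Hoffman A J 1952 On approximate solutions of systems of linear inequalities *J. Res. Natl Bur. Stand.* **49** 263–5

[27] Robinson S M 1981 Some continuity properties of polyhedral multifunctions *Math. Program. Stud.* **14** 206–14

[28] Bolte J, Daniilidis A, Lewis A and Shiota M 2007 Clarke subgradients of stratifiable functions *SIAM J. Optim.* **18** 556–72

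[29] Bolte J, Sabach S and Teboulle M 2014 Proximal alternating linearized minimization for nonconvex and nonsmooth problems *Math. Program.* **146** 459–94

[30] Beck A and Teboulle M 2009 A fast iterative shrinkage-thresholding algorithm for linear inverse problems *SIAM J. Imaging Sci.* **2** 183–202

[31] Rockafellar R T and Wets R J-B 1998 *Variational Analysis* (Berlin: Springer)
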